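# The Hölder threshold in Sard's theorem for gradient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** Locally Lipschitz subanalytic functions have the Sard property on the set of points near which gradients admit arbitrarily short convex combinations. Continuous subanalytic functions need not. We ask how much regularity is required when these combinations are those found by the gradient sampling algorithm, and we show that the answer depends on the dimension. If a subanalytic function on $\mathbb R^n$ is locally Hölder of exponent $1-\frac1{n+2}$, then almost every run that stays in a given ball has its limit value in a fixed finite set. For each $n\ge37$ and each value of the Armijo parameter, we construct a semialgebraic function, locally Hölder of exponent $1-\frac3{n-3}$, for which this fails. It is strictly monotone on a line, and the algorithm, suitably started, converges with positive probability to a point of any prescribed segment of that line. The critical exponent is therefore $1-\Theta(1/n)$.

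**Key words** Morse-Sard theorem, subanalytic function, Hölder continuity, broadly critical point, gradient sampling.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 32B20, 26B05, 65K05

## 1 Introduction

Sard's theorem has many nonsmooth versions for tame functions. They concern limiting-critical points [2], Clarke critical points [3], [4], and critical points of set-valued mappings [11]. Our starting point is the note [3] of Bolte, Daniilidis, Lewis and Shiota. There a point $x$ is called *broadly critical* for a continuous function $f$ if

$$0\in\overline{\mathrm{co}}\,\Big\{\bigcup_{y\in B(x,\delta)}\hat\partial f(y)\Big\}\quad\text{for every }\delta>0,\tag{CR}$$

where $\hat\partial f$ is the Fréchet subdifferential. In other words, zero belongs to the convex-stable subdifferential of Burke, Lewis and Overton [6]. It is proved in [3] that a locally Lipschitz subanalytic function is constant on connected sets of such points. An example in $\mathbb R^3$ shows that continuity is not enough.

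For condition (CR) itself, no Hölder exponent $\alpha<1$ is enough either. Near the parabola $x_2=x_1^2$, the function $x_1+|x_2-x_1^2|^\alpha$ has the gradients $(1-2Mx_1,M)$ for all large $|M|$. Those indexed by $(x_1,M)$ and $(x_1-1/M,-M)$ are opposite, so the whole parabola is broadly critical. However, these gradients occur on very thin sets, and a method that samples gradients at random might pass by without noticing them.

The standard such method is the *gradient sampling algorithm* [7], [12], whose stationarity test is a finite random version of (CR). For a locally Lipschitz subanalytic function its cluster points are almost surely Clarke critical. By [3], the limit value of a run confined to a given ball then lies in a fixed finite set. The extension of the convergence theory to non-Lipschitz functions is listed as open in the survey [5, Sections 3.1 and 3.3]. Burke and Lin [8] have treated the directionally Lipschitz case, in which the convex-stable and Clarke subdifferentials still agree. Failures of the Sard property that affect the subgradient method were constructed by Ríos-Zertuche [13], with fractal Lipschitz functions.

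We determine, up to a constant factor, how far the Lipschitz hypothesis can be relaxed on the Hölder scale. Call a point a *trap* if the algorithm can remain forever, with positive probability, in each of its neighbourhoods. Traps are broadly critical. Let $\alpha_n$ be the infimum of the exponents $\alpha\in(0,1]$ such that every locally $\alpha$-Hölder subanalytic function on $\mathbb R^n$ takes only countably many values on its traps, for all parameters of the algorithm. We prove that

$$1-\frac3{n-3}\ \le\ \alpha_n\ \le\ 1-\frac1{n+2}.$$

The upper bound holds for all $n$ (Section 3). The lower bound, which is our main result, holds for $n\ge37$ (Section 4). Thus in each dimension some exponent below one suffices, but no exponent below one suffices in all dimensions.

The dimension enters through a race between two rare events. Write $\alpha=q/(q+1)$ and let $\delta$ be the sampling radius. A spurious short combination needs gradients of size $1/\delta$, which a sample meets with probability $O(\delta^q)$. A useful direction may need a number of samples proportional to $n$ to fall simultaneously in sets of relative volume $\delta^{cn/q}$. The two probabilities balance when $q$ is of order $n$.

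## 2 Preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous and subanalytic, $B(x,\delta)$ is a closed Euclidean ball, and $D_f$ is the largest open set on which $f$ is $C^1$. The letters $c,C$ denote positive constants that may change from line to line.

We use the following standard facts (see [1], [9]). The restriction of $f$ to a ball is definable in the o-minimal structure of globally subanalytic sets. Hence definable choice, cell decomposition and the monotonicity theorem apply, with a number of pieces that is uniformly bounded in definable families. The complement of $D_f$ has measure zero. By the Łojasiewicz inequality, $f$ is Hölder continuous of some exponent on each ball.

**Definition 1 (gradient sampling)** Fix an integer $m\ge n+1$, numbers $\beta,\gamma,\theta,\theta'\in(0,1)$ and $\delta_0,\nu_0>0$, and a point $x_0\in D_f$. Iteration $j$ acts on the state $(x_j,\delta_j,\nu_j)$ as follows.

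(i) Draw $y_1,\dots,y_m$ independently and uniformly from $B(x_j,\delta_j)$. Let $g_j$ be the shortest vector of $\mathrm{co}\{\nabla f(x_j),\nabla f(y_1),\dots,\nabla f(y_m)\}$.

(ii) If $\|g_j\|\le\nu_j$, the next state is $(x_j,\theta\delta_j,\theta'\nu_j)$.

(iii) Otherwise keep $\delta_j$ and $\nu_j$, and let $t_j$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfying the Armijo condition

$$f(x_j-tg_j)<f(x_j)-\beta t\|g_j\|^2.\tag{1}$$

Put $x_{j+1}=x_j-t_jg_j$ if this point lies in $D_f$. If it does not, a fixed measurable rule, possibly randomized, chooses $x_{j+1}\in D_f$ with

$$f(x_{j+1})<f(x_j)-\beta t_j\|g_j\|^2,\qquad\|x_{j+1}-(x_j-t_jg_j)\|\le\min\{t_j,\delta_j\}\|g_j\|.\tag{2}$$

This is Algorithm GS of [5] with zero termination tolerances, the iterates being kept in $D_f$ as in [7], [12]. We count the rule in (iii) among the parameters. Recall that the shortest vector $g$ of a compact convex set is characterized among its elements by

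$$\langle\xi,g\rangle\ge\|g\|^2\quad\text{for all }\xi\text{ in the set}.\tag{3}$$

In particular $t_j$ exists.

**Definition 2 (trap)** For given parameters, $z\in\mathbb R^n$ is a *trap* of $f$ if every neighbourhood $V$ of $z$ contains a starting point $x_0\in D_f$ such that $\mathbb P(x_j\in V\text{ for all }j)>0$.

The first lemma is a consequence of the sampling lemma of Gärtner and Welzl [10], whose argument we include.

**Lemma 3 (sampling lemma)** *Let $\xi_0\in\mathbb R^n$ and let $\xi_1,\xi_2,\dots$ be independent random vectors with law $\mu$. Denote by $g^N$ the shortest vector of $\mathrm{co}\{\xi_0,\dots,\xi_N\}$, and set $\mathrm{err}(g)=\mu\{\xi:\langle\xi,g\rangle<\|g\|^2\}$. Put $d=n$ if almost surely no $g^N$ vanishes, and $d=n+1$ otherwise. Then, for $m\ge n+1$ and $0<\tau\le1/2$,*

$$\mathbb P(\mathrm{err}(g^m)\le\tau)\ge c(n,m)\,\tau^d.$$

**Proof.** Let $N\ge d$. Apply Carathéodory's theorem, within the supporting hyperplane given by (3) when $g^N\ne0$. It shows that $g^N$ is already the shortest vector in the convex hull of $\xi_0$ and some $d$ of the vectors $\xi_1,\dots,\xi_N$. Hence there are at most $d$ indices $i\geq1$ for which deleting $\xi_i$ changes $g^{N+1}$. By symmetry,

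$$\mathbb E\,\mathrm{err}(g^N)=\mathbb P(g^{N+1}\ne g^N)\le\frac d{N+1}.$$

For $N=\lceil2d/\tau\rceil$ this gives $\mathbb P(\mathrm{err}(g^N)\le\tau)\ge1/2$. A union bound over subsets of size $d$ then yields $\mathbb P(\mathrm{err}(g^d)\le\tau)\ge1/(2N^d)$. Given this last event, $g^m=g^d$ with probability at least $2^{-m}$. $\square$

**Lemma 4 (descent lemma)** *Let $R,\sigma>0$ and let $f$ be $\alpha$-Hölder on $B(0,R+\delta_0)$, where $0<\alpha\le1$. There is $c_0>0$ with the following property. Suppose that $x\in B(0,R)$, $0<\delta\le\delta_0$, $\|g\|\ge\sigma$, and that a uniform point $y$ of $B(x,\delta)$ satisfies*

$$\mathbb P\big(\langle\nabla f(y),g\rangle<\|g\|^2\big)\le c_0\,\delta^{n(1-\alpha)/\alpha}.$$

*Then some $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfies $f(x-tg)<f(x)-\beta t\|g\|^2$ and $\beta t\|g\|^2\ge c_0\delta$.*

**Proof.** Put $c_1=\min\{1/2,\sigma/\delta_0\}$ and choose $t$ such that $l:=t\|g\|$ lies in $(\gamma c_1\delta,c_1\delta]$. Let $\rho=c_2\delta^{1/\alpha}$, with $c_2$ small. The segments $[x+z,x+z-tg]$, where $z\perp g$ and $\|z\|\le\rho$, lie in $B(x,\delta)$.

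Let $\Omega$ be the set of $y\in B(x,\delta)$ such that $y\notin D_f$ or $\langle\nabla f(y),g\rangle<\|g\|^2$. Its volume is at most $Cc_0\delta^{n/\alpha}$. If $c_0$ is small in terms of $c_2$, Fubini's theorem shows that one of the segments meets $\Omega$ in length at most $\rho$. The intersection has at most $N_0$ components, with $N_0$ independent of $x,\delta,g,z$. Denoting the Hölder constant by $H$, we obtain

$$f(x-tg)-f(x)\le-(l-\rho)\|g\|+(N_0+2)H\rho^\alpha.$$

For small $c_2$ we have $\rho\le(1-\beta)l/2$ and $(N_0+2)H\rho^\alpha<(1-\beta)l\sigma/2$. The right-hand side is then less than $-\beta l\|g\|$. Finally $\beta l\|g\|\ge\beta\gamma c_1\sigma\delta$. $\square$

We shall need to know that the radius does not stall, as is shown in [12] for the Lipschitz case.

**Proposition 5** *Almost surely, either $(x_j)$ is unbounded or $\delta_j,\nu_j\to0$. In particular every trap is broadly critical.*

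**Proof.** Fix $R$ and one of the countably many possible pairs $(\delta,\nu)$. Apply Lemma 3 to the law of a sampled gradient, and Lemma 4 with $\sigma=\nu$. From any state $(x,\delta,\nu)$ with $x\in B(0,R)$, the next iteration reduces the radius or lowers $f$ by at least $c_0\delta$, with a probability bounded below independently of $x$. Since $f$ is bounded on the ball, almost surely the run does not remain there forever with radius $\delta$.

At each reduction of the radius, gradients at points of $B(x_j,\delta_j)$ have a convex combination of norm at most $\nu_j$. This gives (CR) at every trap. $\square$

## 3 A Sard theorem for Hölder exponents close to one

Away from finitely many values of $f$, a short convex combination requires a sampled gradient of order $1/\delta$. The proof compares $f$ along a path and along neighbouring paths, as in [3, Lemma 6]. It also estimates the measure of near-critical values, in the spirit of Yomdin [14].

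**Lemma 6** *For every $R>0$ there is a finite set $\Sigma_R$ such that each $\bar v\notin\Sigma_R$ admits $\sigma\in(0,1/3]$ with the following property. Let $x\in B(0,R)\cap D_f$, $|f(x)-\bar v|\le\sigma$ and $0<\delta\le\sigma$. If $y_1,\dots,y_N\in B(x,\delta)\cap D_f$ satisfy $\|\nabla f(y_i)\|\le\sigma/(3\delta)$, then every convex combination of $\nabla f(x),\nabla f(y_1),\dots,\nabla f(y_N)$ has norm greater than $\sigma$.*

**Proof.** For $\varepsilon,\delta\in(0,1]$, let $V(\varepsilon,\delta)$ be the set of values $f(x)$, $x\in B(0,R)$, for which there are points $z_0,\dots,z_{n+1}\in B(x,\delta)\cap D_f$ and convex weights $\lambda_i$ with

$$\Big\|\sum\lambda_i\nabla f(z_i)\Big\|\le\varepsilon,\qquad\sum\lambda_i\|\nabla f(z_i)\|\le\varepsilon/\delta.$$

Choose $x,z_i,\lambda_i$ as definable functions of $(\varepsilon,\delta,v)$, where $v=f(x)\in V(\varepsilon,\delta)$. Put $d_i=z_i-x$ and $e_i=f(z_i)-v$. Up to finitely many points, $V(\varepsilon,\delta)$ is the union of a uniformly bounded number of intervals on which all coordinates of $x,d_i,e_i$ are $C^1$ and monotone in $v$. On these intervals $1+e_i'=\langle\nabla f(z_i),x'+d_i'\rangle$. Averaging with the weights $\lambda_i$ gives

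$$1\le\varepsilon\|x'\|+\frac\varepsilon\delta\sum\|d_i'\|+\sum|e_i'|.$$

Let $\omega$ be the modulus of continuity of $f$ on $B(0,R+1)$. Since $\|x\|\le R$, $\|d_i\|\le\delta$ and $|e_i|\le\omega(\delta)$, integration shows that $V(\varepsilon,\delta)$ has measure at most $C(\varepsilon+\omega(\delta))$.

Let $V(\varepsilon)$ be the set of limits of sequences $v_i\in V(\varepsilon,\delta^{(i)})$ with $\delta^{(i)}\to0$. For fixed $\varepsilon$ and small $\delta$, the set $V(\varepsilon,\delta)$ consists of a fixed number of points and intervals. Their endpoints are bounded definable functions of $\delta$, so they converge as $\delta\to0$. Thus $V(\varepsilon)$ has measure at most $C\varepsilon$. The definable set $\Sigma_R=\bigcap_\varepsilon V(\varepsilon)$ is therefore null, and hence finite.

If $\bar v\notin\Sigma_R$, there are $\varepsilon$ and $\sigma\le\min\{\varepsilon,1/3\}$ such that $V(\varepsilon,\delta)$ misses $[\bar v-\sigma,\bar v+\sigma]$ for all $\delta\le\sigma$. Suppose that a combination as in the statement has norm at most $\sigma$, and let $\lambda_0$ be the weight of $\nabla f(x)$. Then $\lambda_0\|\nabla f(x)\|\le\sigma+\sigma/(3\delta)$. So the weighted sum of all the gradient norms is at most $\sigma+2\sigma/(3\delta)\le\varepsilon/\delta$. Carathéodory's theorem, applied to the vectors $(\nabla f,\|\nabla f\|)\in\mathbb R^{n+1}$, gives $f(x)\in V(\varepsilon,\delta)$, a contradiction. $\square$

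**Theorem 7 (finitely many limit values)** *Let $f:\mathbb R^n\to\mathbb R$ be subanalytic and locally Hölder of exponent $1-\frac1{n+2}$, and let $R>0$. For all parameters and starting points, almost every run contained in $B(0,R)$ satisfies $\lim f(x_j)\in\Sigma_R$.*

**Proof.** Put $\alpha=\frac{n+1}{n+2}$. Fix $\bar v\notin\Sigma_R$ and the corresponding $\sigma$. For a small $\delta_*\le\sigma$, let $E_j$ be the event

$$x_j\in B(0,R),\quad|f(x_j)-\bar v|\le\sigma,\quad\delta_j\le\delta_*,\quad\nu_j\le\sigma.$$

We condition on a past in $E_j$ and write $\delta=\delta_j$, $M=\sigma/(3\delta)$.

On a line parallel to the $i$th axis, the points of $D_f\cap B(0,R+1)$ where $|\partial_if|>M/\sqrt n$ form a bounded number of intervals. The length $l$ of each satisfies $lM/\sqrt n\le Cl^\alpha$, so $l\le C\delta^{n+2}$. By Fubini's theorem, a sample $y$ satisfies

$$\mathbb P(\|\nabla f(y)\|>M)\le C\delta^{n+1}.\tag{4}$$

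By Lemma 6, the event $S_j$ that iteration $j$ reduces the radius has conditional probability at most $C\delta^{n+1}$.

Next apply Lemma 3 to the law of $\nabla f(y)$ conditioned on $\|\nabla f(y)\|\le M$, with $\xi_0=\nabla f(x_j)$ and $\tau=\min\{\frac12,\frac{c_0}2\delta^{n/(n+1)}\}$. By Lemma 6, all the vectors $g^N$ have norm greater than $\sigma$, so $d=n$. For small $\delta_*$, the probability in (4) is at most $\tau$. Hence, with probability at least $c\tau^n\ge c\delta^n$, the vector $g_j$ has norm greater than $\sigma$ and satisfies the hypotheses of Lemma 4. Thus the event $G_j=\{f(x_{j+1})\le f(x_j)-c_0\delta_j\}$ has conditional probability at least $c\delta^n$.

Since $f(x_j)$ is nonincreasing, $\sum_jc_0\delta_j\mathbf 1_{E_j\cap G_j}\le2\sigma+c_0$. Consequently

$$\sum_j\mathbb P(E_j\cap S_j)\le C\sum_j\mathbb E[\delta_j\mathbf 1_{E_j\cap G_j}]<\infty.$$

On the other hand, a run in $B(0,R)$ with $\delta_j\to0$ and $|\lim f(x_j)-\bar v|<\sigma$ belongs to $E_j\cap S_j$ for infinitely many $j$. By Proposition 5 and the Borel-Cantelli lemma, the runs in $B(0,R)$ with limit value in $(\bar v-\sigma,\bar v+\sigma)$ form a null event. Countably many such intervals cover $\mathbb R\setminus\Sigma_R$. $\square$

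**Corollary 8 (Sard theorem for traps)** *Under the assumptions of Theorem 7, $f$ takes finitely many values on each bounded set of traps. It is constant on each connected set of traps.*

**Proof.** If $z$ is a trap and $\|z\|<R$, then $f(z)$ lies in the closure of the finite set $\Sigma_R$. The image of a connected set of traps is thus countable and connected. $\square$

**Remark 1** We do not assert that the elements of $\Sigma_R$ are Clarke critical values.

## 4 An example of a nearly Lipschitz function with a line of traps

**Theorem 9 (main result)** *Let $n\ge37$ and $\beta\in(0,1)$. There are a semialgebraic function $f:\mathbb R^n\to\mathbb R$, locally Hölder of exponent $1-\frac3{n-3}$, and a line $Z$ on which $f$ is linear and not constant, such that every point of $Z$ is a trap, whatever the remaining parameters.*

*More precisely, let $z\in Z$ and $\varepsilon>0$. For every $x_0\in D_f$ close enough to $z$, with positive probability the run stays in $B(z,\varepsilon)$ and converges to a point of $Z$, with $\delta_j,\nu_j\to0$. This probability exceeds $1-\varepsilon$ if $\delta_0,\nu_0$ are small enough and $x_0$ is then taken close enough to $z$.*

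### Construction of the example

Set

$$q=\Big\lfloor\frac{n-4}3\Big\rfloor,\qquad Q=q+1,\qquad k=q+2,\qquad\ell=n-1-k,\qquad\alpha'=\frac Q{Q+1}.$$

Since $q\ge11$ and $3q+4\le n\le3q+6$, we have

$$\ell\ge2q+1,\qquad1+\frac{3(n+1)}Q\le q,\qquad\frac q{q+1}\ge1-\frac3{n-3}.\tag{5}$$

Write $x=(s,u,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^\ell$, regard the three factors as subspaces of $\mathbb R^n$, and let $Z$ be the $s$-axis.

Put $\eta=(1-\beta)/30$. Let $A$ be a finite set of unit vectors of $\mathbb R^k$ such that every unit vector is within distance $\eta$ of $A$. Choose $b\in\mathbb R^k$ with $\|b\|=1/8$ outside all subspaces spanned by at most $k-1$ elements of $A$. Let $\sigma\in(0,1/8]$ be the distance from $b$ to the union of these subspaces, and put $\kappa=\beta\sigma/100$. Define

$$L=\kappa s+\langle b,u\rangle,\qquad p=\max_{a\in A}\langle a,u\rangle,\qquad r=\|w\|^{\alpha'},\qquad\varphi=w_1/w_2.$$

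Note that $(1-\eta)\|u\|\le p\le\|u\|$, and that for $u\neq0$ every $a$ attaining the maximum is within $\eta$ of $u/\|u\|$. Next set

$$h=\begin{cases}\dfrac{p^2+r^2}{2p},&r<p,\\[1ex] r,&r\ge p,\end{cases}\qquad\psi=\begin{cases}2\max\{0,\ |w_2|^q-|\varphi-L|\},&w_2\ne0,\\0,&w_2=0,\end{cases}$$

and finally

$$f=L+\max\{h,\ r+\psi\}.\tag{6}$$

The term $h$ forms a valley with floor $Z$. Its walls in the $u$-directions are visible only in the thin region $r<p$, and by the choice of $b$ at least $k$ of them are needed to cancel $b$. The term $\psi$ is a very low twisted ridge. Its role is borrowed from [3, Section 4], where level sets winding around a line produce large opposite gradients.

We measure the height above the floor by $F=f-\kappa s$, and we put $\rho=\|u\|+r$.

**Fact 1.** *The function $f$ is semialgebraic and locally Hölder of exponent $q/(q+1)$. Moreover $F\ge\rho/8$ everywhere, and $F\le4\rho$ where $\rho\le1$. In particular $f=\kappa s$ on $Z$.*

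**Proof.** Semialgebraicity is clear. The function $h$ is a Lipschitz function of $(p,r)$, so it is locally $\alpha'$-Hölder, and $\alpha'>q/(q+1)$.

On a fixed ball we have $0\le\psi\le2|w_2|^q$. Where $w_2\ne0$, the local Lipschitz constant of $\psi$ is at most $C/|w_2|$, because $\varphi$ is bounded where $\psi>0$. Take two points at distance $d\le1$. If both satisfy $|w_2|\le2d^{1/Q}$, use the first bound. Otherwise $|w_2|\ge d^{1/Q}$ on the segment joining them, and we use the second. In both cases the values of $\psi$ differ by at most $Cd^{q/Q}$.

The bounds on $F$ follow from $\rho\ge h\ge\max\{p/2,r\}\ge\frac38p+\frac14r\ge\rho/4$, from $\|b\|=1/8$, and from $\psi\le2r$ when $\rho\le1$. $\square$

Off $Z$, let $\chi=\frac12(1-r^2/p^2)$ if $r<p$, and $\chi=0$ otherwise. Let

$$W=\frac{\alpha'\|w\|^{2\alpha'-2}\,w}{\max\{p,r\}},\qquad\text{so that}\qquad\|W\|=\frac{\alpha' r^{1-1/Q}}{\max\{p,r\}}\le\max\{p,r\}^{-1/Q},\tag{7}$$

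with $W=0$ when $w=0$. Both $\chi$ and $W$ are continuous off $Z$. Denote by $e_1,e_2$ the first two basis vectors of $\mathbb R^\ell$. The vector $\nabla\varphi=(e_1-\varphi e_2)/w_2$ is orthogonal to $w$, and hence to $\nabla r$.

**Fact 2.** *The set $D_f$ misses $Z$, and each of its points is of one of two kinds. At an **ordinary point**, for some $a\in A$ with $\langle a,u\rangle=p$,*

$$\nabla f=\nabla L+\chi a+W.\tag{8}$$

*At a **ridge point**, $w_2\ne0$, $|\varphi-L|\le|w_2|^q$, and for some $\iota\in\{-1,1\}$,*

$$\nabla f=(1+2\iota)\nabla L+\nabla r+2\nabla|w_2|^q-2\iota\nabla\varphi.\tag{9}$$

**Proof.** Fact 1 rules out differentiability on $Z$. Differentiating (6) gives (8) or (9) on a dense open set. The $w$-component of (9) has norm at least

$$2/|w_2|-2q|w_2|^{q-1},\tag{10}$$

so ridge points cannot accumulate at a point of $D_f$ where $w_2=0$. The alternative therefore extends to $D_f$ by continuity. The two cases are distinguished by the $s$-component of $\nabla f$. $\square$

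A point with $r<p$ is called a *wall point*. An ordinary point with $r\ge p$ is called *plain*; there $\nabla f=\nabla L+\nabla r$.

### Analysis of one iteration

Fix $z=(s_*,0,0)$ and put $K=\max\{2,1/\theta\}$. A state $(x,\delta,\nu)$ is *admissible* if

$$|s-s_*|\le1,\qquad F(x)\le K\delta,\qquad\delta\le\delta_*,\qquad\nu<\sigma/2.$$

The small number $\delta_*$ and the constants below depend only on $f,z,m,\beta,\gamma,\theta$. The notation $o(\cdot)$ refers to $\delta\to0$ and is uniform over admissible states.

For an admissible state, Fact 1 gives $\|w(x)\|\le(8K\delta)^{1+1/Q}=o(\delta)$. On $B(x,\delta)$ we thus have $\|u\|\le C\delta$, $\|w\|\le3\delta/2$ and $|L|\le C$. A wall point of this ball satisfies $\|w\|\le C\delta^{1+1/Q}$. A ridge point satisfies $|w_1-Lw_2|\le(2\delta)^{q+1}$, where $L$ does not depend on $w$. Hence each sample $y$ satisfies

$$\mathbb P(y\text{ is a wall point})\le C\delta^{\ell/Q},\qquad\mathbb P(y\text{ is a ridge point})\le C\delta^q.\tag{11}$$

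We write $g=(g_s,g_u,g_w)$, $t$ and $x^+$ for the shortest vector, the step size and the next iterate. The iteration is *long* if $\|g\|\ge\sigma/2$, and *short* otherwise. It is *crowded* if at least $k-1=Q$ samples are wall points. By (5) and (11),

$$\mathbb P(\text{crowded})\le C\delta^{\ell}\le C\delta^{2q+1}.\tag{12}$$

Suppose that the iteration is not crowded. Write $g$ as a convex combination of the $m+1$ gradients, with weights $\lambda_i$, and put $\mu=1+2\sum\lambda_i\iota_i$, the sum being over the ridge points. Counting $x$, there are at most $k-1$ wall points. By Fact 2, $g_u-\mu b$ lies in the span of at most $k-1$ elements of $A$. Therefore

$$g_s=\kappa\mu,\qquad\|g_u\|\ge\sigma|\mu|\ge|g_s|.\tag{13}$$

In Facts 3 to 5 the state is assumed admissible.

**Fact 3.** *(i) A long iteration keeps the radius, and*

$$F(x)-F(x^+)\ge\tfrac14\beta\sigma t\|g\|\ge\tfrac18\beta\sigma\|x^+-x\|.$$

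*(ii) If the iteration is not crowded, then $\|x^+-x\|\le96F(x)$ and $F(x^+)\le2F(x)$.*

**Proof.** Whenever a step is taken, (2) holds, and so $\|x^+-x\|\le2t\|g\|$.

(i) A step is taken because $\nu<\sigma/2$. Then $F(x^+)-F(x)\le-\frac12\beta\sigma t\|g\|+2\kappa t\|g\|$.

(ii) We may assume that a step is taken. Put $x'=x-tg$. By (1), (13) and Fact 1,

$$F(x')\le F(x)+\kappa t\|g_u\|\le F(x)+8\kappa\,(F(x)+F(x')).$$

Thus $F(x')\le2F(x)$, and $\rho(x)+\rho(x')\le24F(x)\le1$. At both points $\|w\|\le r$, so

$$t\|g\|\le2t\|g_u\|+t\|g_w\|\le2(\rho(x)+\rho(x'))\le48F(x).$$

It follows that $\|x^+-x\|\le96F(x)$ and $F(x^+)\le(1+96\kappa)F(x)\le2F(x)$. $\square$

Next we compare the frequency of short iterations with that of reductions of the radius.

**Fact 4.** *Let $\pi=\mathbb P(g=0)$ and $\pi'=\mathbb P(\text{short and not crowded})$. Then*

$$\pi\ge c\delta^{2q},\qquad\pi'\le C\delta^q,\qquad F(x)\,\pi'\le C\delta\,\pi.$$

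**Proof.** *Lower bounds for $\pi$.* For a small constant $c_1$, set

$$S_\pm=\{y\in B(x,\delta):\ c_1\delta<\pm w_2<2c_1\delta,\quad0<L-\varphi<|w_2|^q\}.$$

On these sets $r>p$, so they consist of ridge points with $\iota=-1$. Fix $w_2$ in the stated range, and fix $(s,u,w_3,\dots,w_\ell)$ within $\delta/2$ of the corresponding coordinates of $x$. The last condition then describes an interval of values of $w_1$ of length $|w_2|^{q+1}$. The corresponding points lie in $B(x,\delta)$ if $c_1$ is small. Thus a sample falls in each of $S_+,S_-$ with probability at least $c\delta^q$.

We consider a pair of ridge points $y,y'$ obtained in one of two ways.

- Take $y=y_1\in S_+$ and $y'=y_2\in S_-$. This has probability at least $c\delta^{2q}$.
- If $x$ is a ridge point, take $y=x$ and $y'=y_1\in S_\pm$, the sign being chosen so that $\iota w_2$ has opposite signs at $y$ and $y'$. This has probability at least $c\delta^q$.

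Average $\nabla f(y)$ and $\nabla f(y')$ with weights proportional to $|w_2(y)|$ and $|w_2(y')|$. By (9) the result has the form $-\lambda\nabla L+V$, with $V\in\mathbb R^\ell$. Here $\lambda=1$ in the first case. In the second case $\lambda=1+o(1)$, since $w(x)=o(\delta)$.

In the terms containing $\nabla\varphi$, the $e_1$-components cancel. What remains of these terms has norm at most $2|\varphi(y)-\varphi(y')|/(c_1\delta)\le C$. The terms containing $\nabla r$ contribute at most $(r(y)+r(y'))/(c_1\delta)$, and those containing $\nabla|w_2|^q$ contribute $o(1)$. Hence $\|V\|\le C_1\delta^{\alpha'-1}$ for some constant $C_1$.

Choose small neighbourhoods $U_0,\dots,U_\ell$ of the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^\ell$. There is $c_2>0$ such that $\mathrm{co}\{\nabla r(w^0),\dots,\nabla r(w^\ell)\}$ contains the ball $B(0,c_2)$ of $\mathbb R^\ell$ whenever $w^i\in U_i$. Take $c_3>0$ small, with $c_2c_3^{\alpha'-1}\ge2C_1$. Since $m\ge\ell+3$, there are $\ell+1$ further samples. With probability at least $c$ they are plain and their $w$-components lie in $c_3\delta U_0,\dots,c_3\delta U_\ell$ respectively. By homogeneity of $\nabla r$, the convex hull of their gradients then contains $\nabla L+V'$ for every $V'\in\mathbb R^\ell$ with $\|V'\|\le2C_1\delta^{\alpha'-1}$. In particular it contains $\nabla L-V/\lambda$, and so $g=0$.

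We have shown that $\pi\ge c\delta^{2q}$, and that $\pi\ge c\delta^q$ if $x$ is a ridge point.

*Upper bounds for $\pi'$.* Call a point *steep* if it is a ridge point or satisfies $\max\{p,r\}\le(5\delta)^Q$. The latter condition forces $\|u\|\le C\delta^{q+1}$. By (11), a sample is therefore steep with probability at most $C\delta^q$.

In a short iteration that is not crowded, (13) gives $\mu<1/2$. So the ridge points carry a total weight greater than $1/4$. Suppose that only one of $x,y_1,\dots,y_m$ is steep. It is then the only ridge point, and by (10) the $w$-component of its gradient has norm at least $1/\delta$. By (7), all other $w$-components have norm less than $1/(5\delta)$. This gives $\|g\|\ge1/(20\delta)$, which is impossible. Hence at least two of the points are steep. It follows that $\pi'\le C\delta^q$, and that $\pi'\le C\delta^{2q}$ if $x$ is not steep.

*Conclusion.* If $x$ is not steep, or is a ridge point, then $\pi'\le C\pi$, and we use $F(x)\le K\delta$. In the remaining case $F(x)\le C\delta^{q+1}$ by Fact 1, so that $F(x)\pi'\le C\delta^{2q+1}\le C\delta\pi$. $\square$

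The last fact will force the iterates towards the floor as the radius shrinks.

**Fact 5.** *If $F(x)>\delta$, then $\mathbb E[(F(x)-F(x^+))\mathbf 1_{\mathrm{long}}]\ge c\delta^q$.*

**Proof.** Put $\tau=\delta^{1+3/Q}$ and $G=\nabla L+\chi\hat u+W$, where $\hat u=u/\|u\|$ and $\hat u=0$ if $u=0$. We first show that $G$ is nearly constant on $B(x,\tau)$.

The map $(s,u,w)\mapsto(u/\delta,\,w/\delta^{1+1/Q})$ preserves $\chi\hat u$ and multiplies $W$ by $\delta^{1/Q}$. It sends $x$ into the compact set $\{1/4\le\rho\le8K\}$ of $\mathbb R^k\times\mathbb R^\ell$, and it sends $B(x,\tau)$ into a ball of radius $\delta^{2/Q}$. Near that compact set, $\chi\hat u$ and $W$ are Hölder of exponent $2\alpha'-1>1/2$. So the oscillation of $G$ on $B(x,\tau)$ is at most $C\delta^{(2(2\alpha'-1)-1)/Q}=o(1)$. Since $\chi\le1/2$, we conclude that

$$\text{every vector (8) at a point of }B(x,\tau)\text{ is within }\eta\text{ of }G(x).\tag{14}$$

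Let $e=w(x)/\|w(x)\|$, or any unit vector of $\mathbb R^\ell$ if $w(x)=0$. Consider the event that $y_1$ is an ordinary point of $B(x,\tau)$ and that $y_2,\dots,y_m$ are plain points at which $w/\|w\|$ is within $1/4$ of $e$. The ridge points have thickness $O(\delta^{q+1})=o(\tau)$ in the direction $e_1$. Together with (11), this shows that the event has probability at least $c(\tau/\delta)^n$. Assume that it occurs.

Let $e'$ be the unit vector in the direction $-\iota\nabla\varphi(x)$ if $x$ is a ridge point, and let $e'=0$ otherwise. Then $e'\perp e$, and $\zeta=(0,\hat u(x),e+e'/2)$ has norm at most $3/2$. We have

$$\langle G(x),\zeta\rangle\ge-\tfrac18+\chi(x)+\|W(x)\|\ge\tfrac14.$$

Indeed, $\chi\ge3/8$ if $r\le p/2$, and otherwise $\|W\|\ge c\delta^{-1/Q}$ by (7). We now test the $m+1$ gradients against $\zeta$.

- At $y_1$, and at $x$ if it is ordinary, (14) gives $\langle\nabla f,\zeta\rangle\ge\frac14-\frac32\eta\ge\frac15$.
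- If $x$ is a ridge point, (9) gives $\langle\nabla f(x),\zeta\rangle\ge\|\nabla\varphi(x)\|-1\ge\frac15$.
- For $i\ge2$ we have $\langle\nabla f(y_i),\zeta\rangle\ge\frac12\|\nabla r(y_i)\|-\frac18\ge\frac15$.

Hence $\|g\|\ge2/15>1/8$, and the iteration is long.

Choose $t'\in\{1,\gamma,\gamma^2,\dots\}$ with $l=t'\|g\|\in(\gamma\tau,\tau]$. The function $f_0=L+h$ is Lipschitz on $B(x,\tau)$. Almost everywhere its gradient has the form (8), and so by (14) it is within $2\eta$ of $\nabla f(y_1)$. Also $0\le f-f_0\le\psi=o(\tau)$ on this ball. Using (3), we obtain

$$f(x-t'g)-f(x)\le-l(\|g\|-2\eta)+o(\tau)\le-l(\|g\|-3\eta)<-\beta l\|g\|,$$

because $3\eta=(1-\beta)/10$. Thus $t\ge t'$, and Fact 3(i) gives $F(x)-F(x^+)\ge c\tau$. All other long iterations also decrease $F$. The expectation is therefore at least $c\tau(\tau/\delta)^n=c\delta^{1+3(n+1)/Q}$, which is at least $c\delta^q$ by (5). $\square$

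### Proof of Theorem 9

We may assume $\varepsilon\le1/2$. Suppose first that

$$\delta_0\le\delta_*,\qquad\nu_0<\sigma/2,\qquad F(x_0)\le\delta_0,\qquad\|x_0-z\|\le\varepsilon/2.\tag{15}$$

Say that iteration $j$ is an *accident* if it is crowded, or if it is short and $F(x_j)>\delta_j$. Let $E_j$ be the event that no accident occurs before iteration $j$ and that $\sum_{i<j}\|x_{i+1}-x_i\|\le\varepsilon/2$. These events decrease with $j$, and $E_j$ is determined before iteration $j$.

On $E_j$ the $j$th state is admissible. This follows by induction from Fact 3. A long iteration lowers $F$ and keeps the radius. A short iteration that is not an accident starts from $F\le\delta$. It either multiplies $\delta$ by $\theta$ without moving, or keeps $\delta$ and at most doubles $F$.

Let $\pi_j$ be the conditional probability that $g_j=0$. Each occurrence of $g_j=0$ reduces the radius, so

$$\sum_j\mathbb E[\mathbf 1_{E_j}\delta_j\pi_j]\le\mathbb E\sum_j\delta_j\mathbf 1_{\{g_j=0\}}\le\frac{\delta_0}{1-\theta}.\tag{16}$$

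Define

$$X=\sum_j\mathbf 1_{E_j}\mathbf 1_{\{j\text{ short, not crowded}\}}F(x_j),\qquad Y=\sum_j\mathbf 1_{E_j}\mathbf 1_{\{j\text{ long}\}}\big(F(x_j)-F(x_{j+1})\big).$$

By Fact 4 and (16), $\mathbb EX\le C\delta_0$. On $E_j$, every earlier increase of $F$ occurred in a short iteration that was not crowded. By Fact 3(ii), it is bounded by the corresponding term of $X$. Since $F\ge0$, telescoping gives $Y\le F(x_0)+X$. Hence $\mathbb EY\le C\delta_0$.

We can now bound the probability of an accident. By (12), Fact 4 and (16),

$$\sum_j\mathbb P(E_j,\ j\text{ crowded})\le C\sum_j\mathbb E[\mathbf 1_{E_j}\delta_j\pi_j]\le C\delta_0.$$

By Facts 4 and 5,

$$\sum_j\mathbb P\big(E_j,\ F(x_j)>\delta_j,\ j\text{ short, not crowded}\big)\le C\,\mathbb EY\le C\delta_0.$$

Outside these events, Fact 3 gives

$$\sum_j\mathbf 1_{E_j}\|x_{j+1}-x_j\|\le96X+\frac8{\beta\sigma}Y.$$

By Markov's inequality, the right-hand side exceeds $\varepsilon/2$ with probability at most $C\delta_0/\varepsilon$. When none of these exceptional events occurs, induction on $j$ shows that every $E_j$ holds.

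Thus, with probability at least $1-C\delta_0/\varepsilon$, all states are admissible and the run has length at most $\varepsilon/2$. It then stays in $B(z,\varepsilon)$ and converges. Proposition 5 gives $\delta_j,\nu_j\to0$ almost surely on this event. Since $F(x_j)\le K\delta_j$, the limit belongs to $Z$ by Fact 1. This proves the assertion for small $\delta_0,\nu_0$.

For arbitrary $\delta_0,\nu_0$, choose $J$ so large that $\bar\delta=\theta^J\delta_0$ and $\bar\nu=(\theta')^J\nu_0$ satisfy $\bar\delta\le\delta_*$, $\bar\nu<\sigma/2$ and $C\bar\delta/\varepsilon<1$. For $x_0$ close enough to $z$, the state $(x_0,\bar\delta,\bar\nu)$ satisfies (15). By Fact 4, there is a positive probability that in each of the first $J$ iterations all samples fall in $B(x_0,\bar\delta)$ and $g_j=0$. The algorithm is then in the state $(x_0,\bar\delta,\bar\nu)$, and the preceding argument applies from iteration $J$. $\square$

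**Corollary 10 (the Hölder threshold)** *For $n\ge37$ one has $\frac1{n+2}\le1-\alpha_n\le\frac3{n-3}$.*

**Proof.** Combine Corollary 8 and Theorem 9. A locally Hölder function is locally Hölder of every smaller exponent. $\square$

**Remark 2** A continuous semialgebraic function has finitely many Clarke critical values [4]. Since $f$ is injective on $Z$, only finitely many points of $Z$ are Clarke critical. For any other $z\in Z$ and small $\varepsilon$, the limits in Theorem 9 are not Clarke critical. At each of them $f$ decreases linearly along one direction of $Z$.

**Remark 3** Away from a neighbourhood of $z$, the estimates above use only the inequality $F\ge\rho/8$. After shrinking the range of $s$ in the definition of admissibility, they apply to $\max\{f(x),\|x\|^2-1\}$ at all points of $Z$ near the origin. This function has compact sublevel sets and is not constant on a segment of traps.
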